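# THE PRICE OF INEXACTNESS OVER CONVEX CONES: SHARP TOLERANCES AND LIMIT POINTS OF THE SCHOLTES RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Scholtes relaxes a complementarity constraint by allowing the complementarity product to be as large as $t>0$. Kanzow and Schwartz proved that limits of $\varepsilon$-stationary points of the relaxed programs are C-stationary if $\varepsilon=o(t)$ and MPEC-MFCQ holds. We sharpen this theorem and extend it to arbitrary closed convex cones in finite dimensions, under a constraint qualification that is weaker than MPEC-MFCQ in the classical case.

The tolerance $\varepsilon=o(\sqrt t)$ suffices if complementary slackness is also tested at the projections onto the cones. This test is automatic in the classical case and for iterates that lie in the cones. Without it, $\varepsilon=o(t)$ suffices. The limits are *secant stationary*, a property that implies C-stationarity and is strictly stronger for the three-dimensional second-order cone. If the ratio $\varepsilon/\sqrt t$, respectively $\varepsilon/t$, is only bounded by a small constant $\kappa$, the limit has a stationarity residual $O(\sqrt\kappa)$. Both tolerances and this exponent are sharp for $2\times2$ semidefinite matrices. In the classical case, $\varepsilon\le\kappa\sqrt t$ gives the sharp lower bound $-\kappa^2$ for the products of biactive multipliers, for every $\kappa$.

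**Key Words:** Mathematical programs with complementarity constraints; Conic complementarity; Scholtes relaxation; Approximate KKT-points; C-stationarity; Paratingent cone.

## 1 Introduction

The subject of this paper is the mathematical program with conic complementarity constraints

$$
\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad K_i\ni G_i(x)\perp H_i(x)\in K_i^*\quad\forall i=1,\dots,q, \tag{1}
$$

which we call an MPEC. Each $K_i$ is a closed convex cone in a finite-dimensional Euclidean space $\mathbb E_i$, and $K_i^*$ is its dual cone. The functions $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $G_i,H_i:\mathbb R^n\to\mathbb E_i$ are continuously differentiable. The choice $K_i=\mathbb R_+$ for all $i$ gives the classical MPEC [11], and we refer to it as the *scalar case*. Optimality conditions and applications for semidefinite and second-order cones can be found in [4, 17].

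The global relaxation of Scholtes [12] replaces orthogonality by $\langle G_i(x),H_i(x)\rangle\le t$ and lets $t$ tend to zero. In the scalar case, limits of exact KKT-points are C-stationary under MPEC-LICQ [12], and even under MPEC-MFCQ [6]. Kanzow and Schwartz [7] asked what remains true when the KKT conditions hold only up to a tolerance $\varepsilon$. They found that several newer relaxations then guarantee only weak stationarity, whereas the Scholtes relaxation retains C-stationarity under MPEC-MFCQ if $\varepsilon=o(t)$. (We follow their preprint. The result is also quoted with $\varepsilon=O(t)$, which does not affect the comparison below.)

Later work on the scalar case includes sequential optimality conditions with the associated weak constraint qualifications [1], stricter termination tests that restore M-stationarity for other relaxations [5], and an inexact analysis of a disjunctive regularization [8]. For particular nonpolyhedral cones, there are convergence results for smoothing over symmetric cones [15], smoothing and relaxation over second-order cones [18], and bilinear penalty and augmented Lagrangian methods over the semidefinite cone [14, 10]. We are not aware of an earlier result that identifies the admissible tolerances of the Scholtes relaxation for (1), or its limit points over a general cone.

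Our results are the following. The convergence statements assume a constraint qualification, called SCQ, which is strictly weaker than MPEC-MFCQ in the scalar case.

- For all closed convex cones, $\varepsilon=o(\sqrt t)$ leads to secant stationary limits (Theorem 3.5). The termination test includes complementary slackness at the projections onto the cones, and it equals the test of [7] in the scalar case. Without the projected test, $\varepsilon=o(t)$ suffices.
- Secant stationarity lies between M- and C-stationarity. It equals C-stationarity in the scalar case and can be strictly stronger otherwise (Proposition 2.5, Example 2.6).
- If the relevant ratio, $\varepsilon/\sqrt t$ or $\varepsilon/t$, is asymptotically at most a small number $\kappa$, the limit has a stationarity residual $O(\sqrt\kappa)$. For general cones, neither the tolerances nor the exponent can be improved (Example 3.6).
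- If the derivative of $(G,H)$ is onto and parameters and tolerances may be chosen separately for the blocks, every secant stationary point is a limit (Theorem 4.1). In this setting, SCQ is also necessary in the sense of Proposition 4.2.
- In the scalar case, $\limsup\varepsilon/\sqrt t\le\kappa<\infty$ gives weak stationarity with biactive multiplier products at least $-\kappa^2$, and this bound is attained (Theorem 5.1).

The proof in [7] tracks signs and supports of multipliers, which are not available for a general cone. We use a geometric observation instead. A KKT-point of the relaxed program determines *two* exactly complementary pairs, and the MPEC multipliers form the scaled secant between them. The main task is to estimate how far inexactness moves these pairs.

Section 2 introduces the termination tests and the stationarity concepts. Section 3 proves the main theorem, and Section 4 contains the converse results. The scalar case is refined in Section 5, and Section 6 concludes.

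Regarding notation, $\|\cdot\|$ is the Euclidean norm, $\Pi_K$ is the projection onto $K$, and $K^*=\{v\mid\langle u,v\rangle\ge0\ \forall u\in K\}$. The adjoint of the derivative $F'(x)$ is written $\nabla F(x)$, and $\partial F$ is Clarke's generalized Jacobian. The space $\mathbb S^\ell$ of symmetric matrices carries the trace inner product, and $\mathbb S^\ell_+$ is its positive semidefinite cone.

## 2 Preliminaries

### 2.1 The Relaxed Programs

For $t\in(0,\infty)^q$, let NLP$(t)$ be the program

$$
\begin{aligned}
\min f(x)\quad\text{s.t.}\quad &g(x)\le0,\quad h(x)=0,\\
&G_i(x)\in K_i,\quad H_i(x)\in K_i^*,\quad \langle G_i(x),H_i(x)\rangle\le t_i\quad\forall i=1,\dots,q.
\end{aligned}\tag{2}
$$

We attach multipliers $\lambda,\mu,a_i,b_i,\delta_i$ to these five groups of constraints and put

$$
\gamma_i:=a_i-\delta_iH_i(x),\qquad \nu_i:=b_i-\delta_iG_i(x),\qquad y:=(\lambda,\mu,\gamma,\nu). \tag{3}
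$$

The gradient of the Lagrangian of (2) is then $\nabla f(x)+A(x)y$, where

$$
A(x)y:=\nabla g(x)\lambda+\nabla h(x)\mu-\sum_{i=1}^q\big(\nabla G_i(x)\gamma_i+\nabla H_i(x)\nu_i\big).
$$

**Definition 2.1** Let $\varepsilon=(\varepsilon_0,\dots,\varepsilon_q)\in(0,\infty)^{q+1}$. A point $x$ is *$\varepsilon$-stationary* for NLP$(t)$ if there are multipliers such that, for all $j$,

$$
\|\nabla f(x)+A(x)y\|_\infty\le\varepsilon_0,\quad g_j(x)\le\varepsilon_0,\quad\lambda_j\ge-\varepsilon_0,\quad|\lambda_jg_j(x)|\le\varepsilon_0,\quad|h_j(x)|\le\varepsilon_0, \tag{4}
$$

and, for all $i=1,\dots,q$ with $u_i:=G_i(x)$ and $v_i:=H_i(x)$,

$$
\operatorname{dist}(u_i,K_i)\le\varepsilon_i,\qquad\operatorname{dist}(a_i,K_i^*)\le\varepsilon_i,\qquad|\langle a_i,u_i\rangle|\le\varepsilon_i, \tag{5}
$$

$$
\operatorname{dist}(v_i,K_i^*)\le\varepsilon_i,\qquad\operatorname{dist}(b_i,K_i)\le\varepsilon_i,\qquad|\langle b_i,v_i\rangle|\le\varepsilon_i, \tag{6}
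$$

$$
\langle u_i,v_i\rangle-t_i\le\varepsilon_i,\qquad\delta_i\ge-\varepsilon_i,\qquad|\delta_i(\langle u_i,v_i\rangle-t_i)|\le\varepsilon_i, \tag{7}
$$

$$
|\langle a_i,\Pi_{K_i}u_i\rangle|\le\varepsilon_i,\qquad|\langle b_i,\Pi_{K_i^*}v_i\rangle|\le\varepsilon_i. \tag{8}
$$

If only (4)–(7) are required, $x$ is *loosely $\varepsilon$-stationary*.

A single number in place of $t$ or $\varepsilon$ stands for the vector with equal components. Condition (8) follows from (5) and (6) when $K_i=\mathbb R_+$. Hence, in the scalar case with a single tolerance, both notions are exactly the one of [7, Definition 2.1].

Condition (8) is also automatic if $u_i\in K_i$ and $v_i\in K_i^*$. For $K_i=\mathbb S^\ell_+$, it follows from the matrix product tests $\|a_iu_i\|,\|b_iv_i\|\le\varepsilon_i/\sqrt\ell$, because the projection of a matrix onto $\mathbb S^\ell_+$ is that matrix times an orthogonal projector.

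**Definition 2.2** Let $\kappa\in[0,\infty)$, $t^k\to0$ and $\varepsilon^k\to0$. We call $\{x^k\}$

(a) a *$\kappa$-sequence* if $x^k$ is $\varepsilon^k$-stationary for NLP$(t^k)$ and $\limsup_k\varepsilon_i^k/\sqrt{t_i^k}\le\kappa$ for $i=1,\dots,q$;

(b) a *loose $\kappa$-sequence* if $x^k$ is loosely $\varepsilon^k$-stationary for NLP$(t^k)$ and $\limsup_k\varepsilon_i^k/t_i^k\le\kappa$ for $i=1,\dots,q$.

No rate is imposed on $\varepsilon_0^k$. By (4)–(7), every limit of either kind of sequence is feasible for (1).

### 2.2 Mathematical Programs with Conic Complementarity Constraints

For a closed convex cone $K$, let

$$
\Omega_K:=\{(u,v)\in K\times K^*\mid\langle u,v\rangle=0\}.
$$

By Moreau's decomposition, $(u,v)\in\Omega_K$ if and only if $u=\Pi_K(u-v)$. The map $\Pi_K$ is positively homogeneous, nonexpansive, and the gradient of a convex function. In particular, all elements of $\partial\Pi_K(z)$ are self-adjoint with spectrum in $[0,1]$.

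**Definition 2.3** For $(u,v)\in\Omega_K$, the *secant cone* $S_K(u,v)$ consists of all $(\gamma,\nu)$ for which there are $\rho_k>0$ and points $(u^k,v^k),(\hat u^k,\hat v^k)\in\Omega_K$, both converging to $(u,v)$, such that

$$
\rho_k(\hat v^k-v^k)\to\gamma,\qquad\rho_k(u^k-\hat u^k)\to\nu. \tag{9}
$$

Up to an exchange of components and one sign, this is Bouligand's paratingent cone of $\Omega_K$, the object behind the strict graphical derivative [9, Definition 9.53]. It is a cone with $S_K=-S_K$, and a diagonal argument shows that the mapping $S_K$ has a closed graph.

**Definition 2.4** Let $x^*$ be feasible for (1). Denote by $\Lambda(x^*)$ the closed cone of all $y=(\lambda,\mu,\gamma,\nu)$ such that $\lambda\ge0$, $\lambda_jg_j(x^*)=0$ for all $j$, and

$$
(\gamma_i,\nu_i)\in S_{K_i}(G_i(x^*),H_i(x^*))\qquad\forall i=1,\dots,q. \tag{10}
$$

(a) The point $x^*$ is *secant stationary* if $\nabla f(x^*)+A(x^*)y=0$ for some $y\in\Lambda(x^*)$. Its *residual* is
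$$r(x^*):=\inf_{y\in\Lambda(x^*)}\|\nabla f(x^*)+A(x^*)y\|.$$

(b) It is *C-stationary* if the equation in (a) holds with (10) replaced by $\nu_i=V_i(\gamma_i+\nu_i)$ for some $V_i\in\partial\Pi_{K_i}(G_i(x^*)-H_i(x^*))$.

(c) It is *M-stationary* if the equation in (a) holds with (10) replaced by the condition that $-(\gamma_i,\nu_i)$ is a limiting normal to $\Omega_{K_i}$ at $(G_i(x^*),H_i(x^*))$.

(d) It satisfies the *secant constraint qualification* (SCQ) if $y=0$ is the only $y\in\Lambda(x^*)$ with $A(x^*)y=0$.

Part (b) is Clarke's multiplier rule for the equations $G_i-\Pi_{K_i}(G_i-H_i)=0$. In the scalar case, (b) and (c) are the usual notions. Part (d) is a no-nonzero-abnormal-multiplier condition of the kind used for M-stationarity in [16].

The next result shows that

$$
\text{M-stationarity}\ \Longrightarrow\ \text{secant stationarity}\ \Longrightarrow\ \text{C-stationarity}.
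$$

Its part (b) is the well-known inclusion of the strict derivative in the generalized Jacobian.

**Proposition 2.5** *Let $(u,v)\in\Omega_K$.*

*(a) Every $(\gamma,\nu)\in S_K(u,v)$ satisfies $\langle\gamma,\nu\rangle\ge0$. For $K=\mathbb R_+$, the cone $S_K(u,v)$ equals $\{0\}\times\mathbb R$ if $u>0$, equals $\mathbb R\times\{0\}$ if $v>0$, and equals $\{(\gamma,\nu)\mid\gamma\nu\ge0\}$ if $u=v=0$.*

*(b) If $(\gamma,\nu)\in S_K(u,v)$, then $\nu=V(\gamma+\nu)$ for some $V\in\partial\Pi_K(u-v)$.*

*(c) If $-(\gamma,\nu)$ is a limiting normal to $\Omega_K$ at $(u,v)$, then $(\gamma,\nu)\in S_K(u,v)$.*

*(d) Let $K=\mathbb S^\ell_+$, and let the columns of $Q$ be an orthonormal basis of $\ker(u-v)$. Then every $(\gamma,\nu)\in S_K(u,v)$ satisfies*

$$
u\gamma=\nu v,\qquad\langle Q^T\gamma Q,Q^T\nu Q\rangle\ge0. \tag{11}
$$

**Proof:** (a) The inequality follows from

$$
\langle\hat v^k-v^k,u^k-\hat u^k\rangle=\langle u^k,\hat v^k\rangle+\langle\hat u^k,v^k\rangle\ge0.
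$$

Let $K=\mathbb R_+$. Away from the origin, $\Omega_K$ is locally a coordinate axis, which gives the first two formulas. At the origin, a pair $\gamma,\nu\ge0$ is obtained from $\rho_k=k$, $(u^k,v^k)=(\nu/k,0)$ and $(\hat u^k,\hat v^k)=(0,\gamma/k)$. Nonpositive pairs follow from $S_K=-S_K$.

(b) Put $z^k:=u^k-v^k$ and $\hat z^k:=\hat u^k-\hat v^k$, so that $\rho_k(z^k-\hat z^k)\to\gamma+\nu$. The mean value theorem [3, Proposition 2.6.5] gives

$$
u^k-\hat u^k=\Pi_Kz^k-\Pi_K\hat z^k=V_k(z^k-\hat z^k)
$$

with $V_k$ in the convex hull of $\partial\Pi_K([\hat z^k,z^k])$. The mapping $\partial\Pi_K$ is upper semicontinuous with compact convex values [3, Proposition 2.6.2]. Hence a subsequence of $\{V_k\}$ converges to some $V\in\partial\Pi_K(u-v)$. Multiplying by $\rho_k$ and passing to the limit proves the claim.

(c) Limiting normals are limits of proximal normals at nearby points [9, Exercise 6.18], and $S_K$ has a closed graph. We may thus assume that $-(\gamma,\nu)$ is a proximal normal at $\omega^*:=(u,v)$. For large $c$, the function

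$$
\varphi(\omega):=\langle(\gamma,\nu),\omega-\omega^*\rangle+c\|\omega-\omega^*\|^2
$$

is then positive on $\Omega_K\setminus\{\omega^*\}$.

Let $\omega^k=(u^k,v^k)$ minimize $\varphi(u',v')+k\langle u',v'\rangle$ over $K\times K^*$, where this function is coercive. The minimal value is at most zero. Hence $\{\omega^k\}$ is bounded, and each accumulation point lies in $\Omega_K$ and satisfies $\varphi\le0$. Therefore $\omega^k\to\omega^*$ and $(\gamma^k,\nu^k):=\nabla\varphi(\omega^k)\to(\gamma,\nu)$.

The first-order conditions at $\omega^k$ say that $(u^k+\nu^k/k,\,v^k)$ and $(u^k,\,v^k+\gamma^k/k)$ belong to $\Omega_K$. These two pairs give (9) with $\rho_k=k$.

(d) Complementary semidefinite matrices have product zero. Hence $(u^k-\hat u^k)v^k=\hat u^k(\hat v^k-v^k)$, which yields $\nu v=u\gamma$.

Let $V$ be as in (b), and let $\beta:=\dim\ker(u-v)$. By [13, Proposition 2.2], there is $V_0\in\partial\Pi_{\mathbb S_+^\beta}(0)$ with $Q^TV(w)Q=V_0(Q^TwQ)$ for all $w$. With $w_0:=Q^T(\gamma+\nu)Q$, the inner product in (11) equals $\langle w_0-V_0w_0,V_0w_0\rangle\ge0$. □

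Written in a common eigenbasis of $u$ and $v$, the relations (11) are the C-stationarity conditions of Ding, Sun and Ye [4], up to their sign convention.

In the scalar case, let $I_{+0}$, $I_{0+}$ and $I_{00}$ be the sets of indices with $G_i(x^*)>0$, with $H_i(x^*)>0$, and with $G_i(x^*)=H_i(x^*)=0$, respectively. *Weak stationarity* replaces (10) by $\gamma_i=0$ on $I_{+0}$ and $\nu_i=0$ on $I_{0+}$. MPEC-MFCQ says that no nonzero multiplier of this weak type solves $A(x^*)y=0$. By part (a), it implies SCQ. The converse fails for $G(x)=H(x)=x\in\mathbb R$.

More generally, SCQ holds for any cone if $x=(x',z)$, the only constraint is $K\ni z\perp F(x)\in K^*$, and the partial derivative $F_z'(x^*)$ is positive definite. Indeed, $A(x^*)y=0$ then gives $\gamma=-F_z'(x^*)^*\nu$, and $\langle\gamma,\nu\rangle\ge0$ forces $\nu=\gamma=0$.

We finally show that secant stationarity can be strictly stronger than C-stationarity.

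**Example 2.6** Let $K=\{z\in\mathbb R^3\mid z_0\ge\|\bar z\|\}$ with $\bar z=(z_1,z_2)$, and let $e=(0,1,0)$. For $|z_0|<\|\bar z\|$, put $\xi:=\bar z/\|\bar z\|$ and $\theta:=z_0/\|\bar z\|$. Then $\Pi_Kz=\frac12(z_0+\|\bar z\|)(1,\xi)$, and

$$
\Pi_K'(z)e=\tfrac12\big(\xi_1,\ 1+\theta\xi_2^2,\ -\theta\xi_1\xi_2\big). \tag{12}
$$

By homogeneity, these vectors lie in the compact convex set $\partial\Pi_K(0)e$. Take the limits for $\xi=(1,1)/\sqrt2$, $\theta\to-1$ and for $\xi=(-1,1)/\sqrt2$, $\theta\to1$. Their midpoint is $\nu:=(0,\frac12,\frac14)$. With $\gamma:=e-\nu$, the pair $(\gamma,\nu)$ therefore satisfies the condition in Definition 2.4(b) at the origin.

Now fix $z$ with $z_0z_2\ne0$ and put $\sigma:=-\operatorname{sign}(z_0z_2)$. Except at two values of $s$ at most, the derivative $d$ of $s\mapsto\Pi_K(z+se)$ is $0$, is $e$, or has the form (12). In the last case, $d_2=|\theta\xi_2|\,\sigma d_0$.

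If $\sigma d_0\ge0$, then $d_2\le\min\{\frac14,\sigma d_0\}$. If $\sigma d_0<0$, then $d_2\le0$ and $|d_0|\le\frac12$. In all cases, $d_2-\frac14\sigma d_0\le\frac3{16}$. Integration over $s\in[0,1]$ shows that $w:=\Pi_K(z+e)-\Pi_Kz$ satisfies

$$
w_2\le\tfrac3{16}+\tfrac14|w_0|.
$$

By continuity, this holds for every $z$.

Suppose that $(\gamma,\nu)\in S_K(0,0)$, and put $z^k:=\rho_k(\hat u^k-\hat v^k)$. Then $\rho_k(u^k-v^k)=z^k+e+o(1)$, so $\Pi_K(z^k+e)-\Pi_Kz^k\to\nu$. This gives $\frac14\le\frac3{16}$, which is false. Hence the origin is C-stationary but not secant stationary for

$$
\min\ \langle\gamma,u\rangle+\langle\nu,v\rangle\quad\text{s.t.}\quad K\ni u\perp v\in K.
$$

## 3 The Global Relaxation over General Cones

Our starting point is the following result [7, Theorem 3.2].

**Theorem 3.1 (Kanzow and Schwartz)** *In the scalar case, suppose that $t_k\downarrow0$ and $\varepsilon_k=o(t_k)$. Every limit of $\varepsilon_k$-stationary points of NLP$(t_k)$ that satisfies MPEC-MFCQ is C-stationary.*

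To see how secants arise, consider one block of an exact KKT-point with $\delta>0$, and omit the index $i$. By (3), the pairs

$$
(u,\ v+\gamma/\delta)=(u,\ a/\delta)\qquad\text{and}\qquad(u+\nu/\delta,\ v)=(b/\delta,\ v)
$$

both lie in $\Omega_K$. Their difference, scaled by $\delta$, gives $(\gamma,\nu)$ as in (9). At an inexact point, the pairs are only close to $\Omega_K$, and the error is magnified by $\delta$. We therefore need an estimate of the distance to $\Omega_K$ and a bound on $\delta$. The former is a special case of the Brøndsted–Rockafellar property [2].

**Lemma 3.2** *If $u\in K$ and $v\in K^*$, then $\operatorname{dist}((u,v),\Omega_K)\le\sqrt{2\langle u,v\rangle}$.*

**Proof:** Put $u':=\Pi_K(u-v)$ and $v':=u'-(u-v)$. Then $(u',v')\in\Omega_K$ and $u-u'=v-v'$. Hence

$$
\|u-u'\|^2=\|v-v'\|^2=\langle u-u',v-v'\rangle=\langle u,v\rangle-\langle u,v'\rangle-\langle u',v\rangle\le\langle u,v\rangle.\qquad\square
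$$

The next two statements concern a single block, so $t$ and $\varepsilon$ are numbers.

**Lemma 3.3** *Let $(u,v,a,b,\delta)$ satisfy (5)–(7), and put $\gamma=a-\delta v$ and $\nu=b-\delta u$. If $\|u\|,\|v\|\le R$ and $\|\gamma\|,\|\nu\|\le M$, then*

$$
\delta\sqrt t\le M+\varepsilon+(3+2R)\frac{\varepsilon}{\sqrt t}.
$$

**Proof:** We may assume $\delta>0$. With $\bar a:=\Pi_{K^*}a$ and $\bar b:=\Pi_Kb$, we have

$$
\langle a,b\rangle=\langle\bar a,\bar b\rangle+\langle\bar a,b-\bar b\rangle+\langle a-\bar a,b\rangle\ge-\varepsilon(\|a\|+\|b\|)\ge-2\varepsilon(M+\delta R).
$$

The three slackness conditions in (5)–(7) now give

$$
\begin{aligned}
M^2\ge\langle\gamma,\nu\rangle&=\langle a,b\rangle-\delta\langle a,u\rangle-\delta\langle b,v\rangle+\delta^2\langle u,v\rangle\\
&\ge\delta^2t-2\varepsilon M-(3+2R)\varepsilon\delta.
\end{aligned}
$$

Thus $s:=\delta\sqrt t$ satisfies $s^2\le(M+\varepsilon)^2+(3+2R)(\varepsilon/\sqrt t)\,s$, which implies the claim. □

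The following estimate is the core of the analysis. It needs no constraint qualification and allows unbounded multipliers.

**Proposition 3.4** *Let $(u^k,v^k,a^k,b^k,\delta_k)$ satisfy (5)–(7) with $t_k,\varepsilon_k\to0$, and let $(u^k,v^k)\to(u^*,v^*)$. For some $\kappa\in[0,1]$, assume one of the following:*

*(i) condition (8) holds and $\limsup\varepsilon_k/\sqrt{t_k}\le\kappa$;*

*(ii) $\limsup\varepsilon_k/t_k\le\kappa$.*

*Define $\gamma^k,\nu^k$ as in Lemma 3.3, and let $M_k\ge\max\{1,\|\gamma^k\|,\|\nu^k\|\}$. Then every accumulation point of $(\gamma^k,\nu^k)/M_k$ has distance at most $c\sqrt\kappa$ from $S_K(u^*,v^*)$. The constant $c$ depends only on $R:=1+\max\{\|u^*\|,\|v^*\|\}$.*

**Proof:** We take $k$ large and suppress it. Note that $(u^*,v^*)\in\Omega_K$.

*Step 1: The scaling factor.* In both cases $\limsup\varepsilon/\sqrt t\le\kappa\le1$. Lemma 3.3 therefore gives $\delta\le LM/\sqrt t$ with $L:=5+2R$. Since $\delta$ may be too small to serve as the factor in (9), we put

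$$
\tau:=(t+\varepsilon)^{1/4}\to0,\qquad\rho:=\max\{\delta,\ M/\tau\}.
$$

Then $\rho\ge M\ge1$, $|\delta|\le\rho$, and

$$
\begin{aligned}
&\frac M\rho\le\tau,&&\frac{\rho\varepsilon}M\le\max\Big\{\frac{L\varepsilon}{\sqrt t},\tau^3\Big\},\\
&\frac{\rho^2\varepsilon}{M^2}\le\max\Big\{\frac{L^2\varepsilon}t,\tau^2\Big\},\qquad&&\frac{\rho(\rho-\delta)(t+\varepsilon)}{M^2}\le2\tau^2.
\end{aligned}\tag{13}
$$

In the last inequality, the left side vanishes if $\rho=\delta$. Otherwise $\rho=M/\tau$ and $\rho-\delta\le2\rho$.

*Step 2: Two almost complementary pairs.* Let $\bar u:=\Pi_Ku$, $\bar v:=\Pi_{K^*}v$ and $\bar a:=\Pi_{K^*}a$. Define

$$
w:=v+\frac\gamma\rho=\frac{a+(\rho-\delta)v}\rho,\qquad\bar w:=\frac{\bar a+(\rho-\delta)\bar v}\rho\in K^*.
$$

Then $\|u-\bar u\|\le\varepsilon$ and $\|w-\bar w\|\le3\varepsilon$. Moreover,

$$
\frac{\rho^2}{M^2}\langle\bar u,\bar w\rangle=\frac\rho{M^2}\langle\bar a,\bar u\rangle+\frac{\rho(\rho-\delta)}{M^2}\langle\bar u,\bar v\rangle. \tag{14}
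$$

We have $0\le\langle\bar u,\bar v\rangle\le\langle u,v\rangle+2R\varepsilon\le(1+2R)(t+\varepsilon)$. By (13), the last term in (14) tends to zero.

For the other term, we use $\langle\bar a,\bar u\rangle\le\langle a,\bar u\rangle+R\varepsilon$. In case (i), this gives

$$
\langle\bar a,\bar u\rangle\le(1+R)\varepsilon.
$$

In case (ii), we have $\langle a,\bar u\rangle\le\varepsilon+\varepsilon\|a\|$ and $\|a\|\le M+|\delta|R\le(1+R)\rho$, so that

$$
\langle\bar a,\bar u\rangle\le2(1+R)\rho\varepsilon.
$$

Apply the second inequality of (13) and $M\ge1$ in case (i), and the third inequality in case (ii). In both cases, the upper limit of (14) is at most $2(1+R)L^2\kappa$. Lemma 3.2 now yields

$$
\limsup\frac\rho M\operatorname{dist}\big((u,v+\gamma/\rho),\Omega_K\big)\le4L\kappa+2L\sqrt{(1+R)\kappa}\le c_1\sqrt\kappa, \tag{15}
$$

where $c_1:=4L+2L\sqrt{1+R}$. The assumptions are symmetric under the exchange of $(K,u,a)$ and $(K^*,v,b)$. Hence (15) also holds for the pair $(u+\nu/\rho,v)$.

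*Step 3: The secant.* Let $(\hat u,\hat v)$ and $(u',v')$ be nearest points in $\Omega_K$ to $(u,v+\gamma/\rho)$ and $(u+\nu/\rho,v)$, respectively. Both converge to $(u^*,v^*)$, by (15) and $M/\rho\to0$. Furthermore,

$$
\limsup\Big\|\frac\rho M(\hat v-v',\ u'-\hat u)-\frac{(\gamma,\nu)}M\Big\|\le2c_1\sqrt\kappa.
$$

The scaled secants on the left are thus bounded, and their accumulation points lie in $S_K(u^*,v^*)$ by definition. The claim follows with $c:=2c_1$. □

We can now prove the main result.

**Theorem 3.5** *Let $K_1,\dots,K_q$ be arbitrary closed convex cones, and let $x^*$ be a feasible point of (1) that satisfies SCQ. There are constants $\kappa_0\in(0,1]$ and $C>0$, depending only on the constraints and on $x^*$, with the following property.*

*Suppose that $x^*$ is the limit of a $\kappa$-sequence or of a loose $\kappa$-sequence with $\kappa\le\kappa_0$. Then the multipliers $y^k$ from (3) are bounded, and*

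$$
r(x^*)\le C\,\big(1+\|\nabla f(x^*)\|\big)\sqrt\kappa. \tag{16}
$$

*If $\kappa=0$, then $x^*$ is secant stationary, and hence C-stationary. In this case, every accumulation point of $\{y^k\}$ is an associated multiplier.*

**Proof:** Write $A:=A(x^*)$ and $\Lambda:=\Lambda(x^*)$. Since $\Lambda$ is a closed cone, SCQ provides $\sigma>0$ with $\|Ay\|\ge\sigma\|y\|$ for all $y\in\Lambda$. Let $c$ be the sum of the constants from Proposition 3.4 for the $q$ blocks. Choose $\kappa_0\in(0,1]$ such that

$$
(\sigma+\|A\|)\,c\sqrt{\kappa_0}\le\sigma/2.
$$

Put $M_k:=\max\{1,\|y^k\|\}$, and let $(\lambda_0,y)$ be any accumulation point of $(1,y^k)/M_k$. Then $\max\{\lambda_0,\|y\|\}=1$. Dividing the conditions (4) by $M_k$, we find that $y=(\lambda,\mu,\gamma,\nu)$ satisfies

$$
\lambda_0\nabla f(x^*)+Ay=0,\qquad\lambda\ge0,\qquad\lambda_jg_j(x^*)=0\quad\forall j=1,\dots,m. \tag{17}
$$

Proposition 3.4, applied to each block, gives $\bar y\in\Lambda$ with $\|y-\bar y\|\le c\sqrt\kappa$. If $\lambda_0<1$, then $\|y\|=1$, and

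$$
\lambda_0\|\nabla f(x^*)\|=\|Ay\|\ge\sigma(1-c\sqrt\kappa)-\|A\|c\sqrt\kappa\ge\sigma/2.
$$

In every case, therefore, $\lambda_0>0$ and $1/\lambda_0\le1+2\|\nabla f(x^*)\|/\sigma$. As the accumulation point was arbitrary, $\{y^k\}$ is bounded. Moreover,

$$
r(x^*)\le\Big\|\nabla f(x^*)+A\frac{\bar y}{\lambda_0}\Big\|=\frac{\|A(\bar y-y)\|}{\lambda_0}\le\|A\|\,c\,\Big(1+\frac{2\|\nabla f(x^*)\|}\sigma\Big)\sqrt\kappa,
$$

which proves (16).

Each accumulation point of $\{y^k\}$ has the form $y/\lambda_0$. If $\kappa=0$, then $y=\bar y\in\Lambda$, and the last assertion follows from (17) and Proposition 2.5(b). □

In the scalar case, the choice $\kappa=0$ gives Theorem 3.1 with $o(\sqrt{t_k})$ in place of $o(t_k)$ and with SCQ in place of MPEC-MFCQ. For semidefinite cones, the limiting multipliers satisfy (11) when $\kappa=0$. For the second-order cone, the C-stationary point of Example 2.6 cannot be the limit of a $0$-sequence.

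The next example shows that both tolerances and the exponent in (16) are optimal, even when a single tolerance is used for all tests.

**Example 3.6** Let $x=(X,Y)\in\mathbb S^2\times\mathbb S^2$, with the only constraint $\mathbb S^2_+\ni X\perp Y\in\mathbb S^2_+$. Then $A(x)y=-(\gamma,\nu)$, so SCQ holds at all feasible points. Put

$$
P_1:=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad P_2:=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad J:=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

Fix $\kappa\in(0,1]$, let $c:=\sqrt\kappa$, and let $d\ge1$ be a parameter. Consider

$$
f(X,Y):=-\langle J,X\rangle-(1+c)\langle J,Y\rangle+\frac{X_{12}}{1+c}\big(X_{11}-1-d(Y_{22}-1)\big).
$$

For $s\downarrow0$, take $t=ds^2$, $\delta=1/s$, and

$$
X=\begin{pmatrix}1&(1+c)s\\(1+c)s&ds^2\end{pmatrix},\quad Y=P_2,\quad a=\frac1s\begin{pmatrix}s^2&-s\\-s&1\end{pmatrix},\quad b=\frac1sP_1.
$$

Then $\gamma=-J+sP_1=\nabla_Xf$ and $\nu=-(1+c)J-dsP_2=\nabla_Yf$, so the gradient of the Lagrangian vanishes. The matrices $Y,a,b$ are positive semidefinite, and

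$$
\langle X,Y\rangle=t,\qquad\langle b,Y\rangle=0,\qquad\langle a,X\rangle=(d-1-2c)s.
$$

We use two values of $d$.

- For $d=(1+c)^2$, we have $X\succeq0$ and $\langle a,X\rangle=\kappa s$. The point is $\kappa\sqrt t$-stationary.
- For $d=1+2c$, we have $\langle a,X\rangle=0$ and $X+\kappa s^2P_2\succeq0$. The point is loosely $\kappa t$-stationary.

In both cases the limit is $x^*=(P_1,P_2)$, and $\nabla f(x^*)=(-J,-(1+c)J)$ is bounded independently of $\kappa$. By (11), all elements of $\Lambda(x^*)$ satisfy $\gamma_{12}=\nu_{12}$. Hence

$$
r(x^*)^2\ge\min_{\zeta\in\mathbb R}\big\{2(1+\zeta)^2+2(1+c+\zeta)^2\big\}=\kappa.
$$

The point $x^*$ is strictly complementary, yet it admits first-order descent. Indeed, the matrices $X=(1,\theta)^T(1,\theta)$ and $Y=(-\theta,1)^T(-\theta,1)$ are feasible for all $\theta\in\mathbb R$, and $f(X,Y)=2c\theta$.

## 4 The Attainable Limit Points

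We next examine the conclusion and the constraint qualification of Theorem 3.5. The first two results assume that the derivative of $(G,H):=(G_i,H_i)_{i=1}^q$ is onto. This always holds when the complementarity constraints are imposed on slack variables. They also use the freedom in Definition 2.2 to choose the components of $t^k$ and $\varepsilon^k$ separately.

**Theorem 4.1** *Let $x^*$ be feasible for (1), and let $(G,H)'(x^*)$ be onto. If $x^*$ is secant stationary, then it is the limit of a $0$-sequence. Under SCQ, the two properties are therefore equivalent.*

**Proof:** Let $y=(\lambda,\mu,\gamma,\nu)\in\Lambda(x^*)$ be a multiplier for $x^*$. For each block, choose $\rho_i^k$, $(u_i^k,v_i^k)$ and $(\hat u_i^k,\hat v_i^k)$ as in (9). By the inverse function theorem, $(G,H)$ has a continuous local right inverse through $x^*$. Hence there are $x^k\to x^*$ with $G_i(x^k)=\hat u_i^k$ and $H_i(x^k)=v_i^k$ for large $k$.

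Keep $\lambda$ and $\mu$ fixed, put $\theta_i^k:=1/(k(1+\rho_i^k))$, and define

$$
\delta_i^k:=\rho_i^k,\qquad a_i^k:=\rho_i^k\hat v_i^k,\qquad b_i^k:=\rho_i^ku_i^k,
$$

$$
t_i^k:=\langle\hat u_i^k,v_i^k\rangle+(\theta_i^k)^2,\qquad\varepsilon_i^k:=\rho_i^k(\theta_i^k)^2.
$$

All left sides in (5), (6) and (8) vanish, and (7) holds. Moreover, $0<t_i^k\to0$ and

$$
\varepsilon_i^k/\sqrt{t_i^k}\le\rho_i^k\theta_i^k\le1/k.
$$

By (3) and (9), we have $y^k\to y$. Continuity then gives (4) with a suitable sequence $\varepsilon_0^k\to0$. The equivalence follows from Theorem 3.5. □

If SCQ fails, Theorem 3.5 fails for a problem whose constraints have the same first-order data, apart from one additional variable.

**Proposition 4.2** *Let $x^*$ be feasible, let $(G,H)'(x^*)$ be onto, and suppose that SCQ fails at $x^*$. Introduce a new variable $\xi\in\mathbb R$. One can add $\xi^2$ to one component of $g$ or $h$ in such a way that, for the objective $-\xi$, the point $(x^*,0)$ is the limit of a $0$-sequence although no multipliers satisfy the stationarity equation there.*

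**Proof:** Let $0\ne y\in\Lambda(x^*)$ satisfy $A(x^*)y=0$. By surjectivity, $(\lambda,\mu)$ has a nonzero component $\eta$. Add $\xi^2$ to the corresponding constraint function. At $(x^*,0)$, the $\xi$-derivative of the Lagrangian equals $-1$ for all multipliers.

For each $k$, apply the construction of Theorem 4.1 to the original constraints, the objective zero and the multiplier $ky$. It gives an $\varepsilon^k$-stationary point $x^k$ of NLP$(t^k)$ whose multipliers for $g$ and $h$ are $k\lambda$ and $k\mu$. We can arrange that $\|x^k-x^*\|$, $\|t^k\|$, $\|\varepsilon^k\|$ and all ratios $\varepsilon_i^k/\sqrt{t_i^k}$ are at most $1/k$.

Now put $\xi_k:=1/(2k\eta)$ and pass to the modified problem. The $\xi$-derivative of the Lagrangian at $(x^k,\xi_k)$ is $-1+2k\eta\xi_k=0$. The modified constraint changes by $\xi_k^2$, and its product with the multiplier changes by $1/(4k\eta)$. Nothing else changes. Hence $\{(x^k,\xi_k)\}$ is a $0$-sequence once $\varepsilon_0^k$ is increased by a null sequence. □

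Nor can SCQ be replaced by a constraint qualification that holds for all affine constraints, such as MPEC-CPLD.

**Example 4.3** Consider

$$
\min\,-x_1\quad\text{s.t.}\quad x_2=0,\quad0\le1+x_1\perp x_2\ge0.
$$

The point $(0,t)$ is $t$-stationary for NLP$(t)$, with $a=b=0$, $\delta=1/t$ and $\mu=-1/t$. For $t\downarrow0$, this gives a $0$-sequence. Its limit $(0,0)$ is not weakly stationary, since the stationarity equation forces $\gamma=-1$ while $G(0)>0$.

## 5 The Global Relaxation in the Scalar Case

For the classical MPEC, the price of inexactness can be determined exactly, with no restriction on the size of $\kappa$. We call a feasible point *C$_\kappa$-stationary* if it is weakly stationary with multipliers that satisfy

$$
\gamma_i\nu_i\ge-\kappa^2\qquad\forall i\in I_{00}.
$$

For $\kappa=0$, this is C-stationarity.

**Theorem 5.1** *Consider the scalar case, let $x^*$ be feasible, and let $\kappa\in[0,\infty)$.*

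*(a) If $x^*$ satisfies SCQ and is the limit of a $\kappa$-sequence, then it is C$_\kappa$-stationary.*

*(b) If $(G,H)'(x^*)$ is onto and $x^*$ is C$_\kappa$-stationary, then it is the limit of a $\kappa$-sequence. Any prescribed parameters $t_k\downarrow0$, common to all blocks, can be used.*

**Proof:** (a) Consider one block of an $\varepsilon$-stationary point. We claim that

$$
|\gamma u-\nu v|\le2\varepsilon,\qquad\gamma\nu\ge-\frac{\varepsilon^2}t-(\varepsilon+\varepsilon^2)\max\{|\gamma|,|\nu|\}. \tag{18}
$$

The first inequality holds because $\gamma u-\nu v=au-bv$.

For the second, it suffices by symmetry to treat $\nu>0$ and $\gamma<-\varepsilon-\varepsilon^2$. Then

$$
\delta v=a-\gamma\ge|\gamma|-\varepsilon>\varepsilon^2.
$$

Since $\delta,v\ge-\varepsilon$, both numbers must be positive. Therefore

$$
\nu(|\gamma|-\varepsilon)\le\nu\delta v=\delta bv-\delta^2uv\le2\delta\varepsilon-\delta^2t\le\frac{\varepsilon^2}t,
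$$

and (18) follows.

Now normalize the multipliers as in the proof of Theorem 3.5. This gives $(\lambda_0,y)\ne0$ satisfying (17). Divide the two inequalities (18) by $M_k$ and $M_k^2$, respectively. In the limit, we obtain

$$
\gamma_iG_i(x^*)=\nu_iH_i(x^*),\qquad\gamma_i\nu_i\ge-\lambda_0^2\kappa^2\qquad\forall i.
$$

The first relation gives $\gamma_i=0$ on $I_{+0}$ and $\nu_i=0$ on $I_{0+}$. If $\lambda_0=0$, then $y\in\Lambda(x^*)$ by Proposition 2.5(a), which contradicts SCQ. Hence $y/\lambda_0$ is the required multiplier.

(b) Let $(\lambda,\mu,\gamma,\nu)$ be a C$_\kappa$-multiplier. For $t=t_k$, use the tolerance $\varepsilon:=\max\{\kappa,t^{1/4}\}\sqrt t$ in every block. Then $\varepsilon/\sqrt t\to\kappa$ and $\varepsilon/t\to\infty$. Omitting the index $i$, choose the block data as follows.

| Case | $\delta$ | $u$ | $v$ | $a$ | $b$ |
|---|---|---|---|---|---|
| $i\in I_{+0}$ | $\lvert\nu\rvert/G_i(x^*)$ | $G_i(x^*)$ | $0$ | $0$ | $\nu+\lvert\nu\rvert$ |
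| $i\in I_{00}$, $\gamma,\nu\ge0$ | $0$ | $0$ | $0$ | $\gamma$ | $\nu$ |
| $i\in I_{00}$, $\gamma,\nu<0$ | $\sqrt{\gamma\nu/t}$ | $-\nu/\delta$ | $-\gamma/\delta$ | $0$ | $0$ |
| $i\in I_{00}$, $\gamma<0\le\nu$ | $\varepsilon/t$ | $0$ | $-\gamma/\delta$ | $0$ | $\nu$ |

The remaining cases are symmetric. In each row, all entries are nonnegative, $uv\le t$, the relations (3) hold, and $(u,v)\to(G_i(x^*),H_i(x^*))$.

Only the first and last rows can have nonzero slackness products. In the first row, $\delta t\le\varepsilon$ for large $k$. In the last row, $\delta t=\varepsilon$ and

$$
bv=|\gamma|\nu\,t/\varepsilon\le\kappa^2t/\varepsilon\le\varepsilon.
$$

Thus (5)–(8) hold for large $k$. As in the proof of Theorem 4.1, a local right inverse of $(G,H)$ provides points $x^k\to x^*$ with these function values, and (4) holds with some $\varepsilon_0^k\to0$. □

The constant in part (a) is attained even with a single tolerance.

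**Example 5.2** For $\kappa>0$, consider the following rescaled version of the problem in [7, Example 5.5]:

$$
\min\ \kappa(x_2-x_1)\quad\text{s.t.}\quad0\le x_1\perp x_2\ge0.
$$

The point $(0,\sqrt t)$ is $\kappa\sqrt t$-stationary for NLP$(t)$, with $a=0$, $b=\kappa$ and $\delta=\kappa/\sqrt t$. Its limit is the origin, where MPEC-LICQ holds and the unique multipliers satisfy $\gamma\nu=-\kappa^2$.

In a C$_\kappa$-multiplier, each pair with opposite signs has an entry of modulus at most $\kappa$. Setting these entries to zero shows that

$$
r(x^*)\le\sqrt q\,\|A(x^*)\|\,\kappa.
$$

In the scalar case, the bound on the residual is thus linear in $\kappa$, in contrast to Example 3.6.

## 6 Final Remarks

The robustness of the Scholtes relaxation found in [7] does not depend on the combinatorial structure of the orthant. Under SCQ, it holds over every closed convex cone, because the multipliers of the relaxed programs are approximate secants of the complementarity set. For general cones, the sharp tolerance is $o(\sqrt t)$ if complementary slackness is also tested at the projected points, and $o(t)$ if it is tested only through the plain inner products.

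The effect of a larger tolerance depends on the cone. In the scalar case and under SCQ, $\varepsilon\le\kappa\sqrt t$ affects only the biactive multipliers, whose products can drop to $-\kappa^2$. For the semidefinite cone, the same tolerance can produce a strictly complementary limit with a feasible descent direction.

We have no closed formula for the secant cone at the vertex of the second-order or semidefinite cone. Proposition 2.5 gives inner and outer bounds, and Example 2.6 shows that the outer bound can be strict. Such a formula would turn Theorem 4.1 into an explicit test for these cones.
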